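\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\ }}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sg}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{The Gap to Entropy in Nested Group Testing \\ with Small Non-identical Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study zero-error adaptive group testing of $n$ items that are defective independently with known probabilities $p_i$. Doger and Ulukus gave a nested algorithm that exceeds the entropy by less than $3\mu+1$ tests on average, where $\mu=\sum_i p_i$. We find the best coefficient of $\mu$ among all nested algorithms when the probabilities are small and $\mu$ is large. It is an explicit function of the distribution of the binary significands of the numbers $1/p_i$. It is less than $0.0328$, and it vanishes for exactly one distribution. We attain it by ordering each pool according to these significands. In the same regime, every nested algorithm with a fixed order has a coefficient of at least $0.0251$, and so does the greedy set formation of Doger and Ulukus if $\mu/\log n\to\infty$. For exponentially distributed probabilities, both restrictions enlarge the coefficient more than $100$ times.
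\end{abstract}

\section{Introduction}
In group testing \cite{dorfman}, a test on a pool of items shows whether the pool contains a defective, and the aim is to classify all items with few tests. When the status vector $\bm{X}$ is random, a zero-error algorithm needs at least $H(\bm{X})$ tests on average. The standard way to approach this bound is nested testing \cite{sobel}. A nested algorithm follows a positive pool down a binary tree to a single defective, returns the unresolved items to the population, and starts again.

Doger and Ulukus \cite{du} apply this method to independent items with non-identical probabilities $p_i<\frac12$. They prove that their algorithm uses fewer than $H(\bm{X})+3\mu+1$ tests on average, where $\mu$ is the expected number of defectives. In their experiments, the gap to the entropy is less than one test. This leaves open whether the gap has to grow with $\mu$, and whether a different set formation could reduce it. We answer both questions for small probabilities.

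\subsection{Related Works}
For non-identical probabilities, reference \cite{li} obtains $2H(\bm{X})+O(\mu)$ tests, and \cite{kealy} lowers the factor of the entropy to $1$. Reference \cite{du} improves the additive term by filling each pool with the likeliest remaining items, a rule called \textit{Max-to-Min Greedy Saturation}. These works measure their algorithms against the entropy, and do not determine the additive term.

The best nested algorithm that preserves a given order of the items can be computed by dynamic programming \cite{kurtz}. The choice of order is much less understood. Reference \cite{mal} surveys this problem and gives small examples in which sorting by probability is not optimal. Reference \cite{ms} solves the sorted problem when all $p_i$ lie in $[1-1/\sqrt2,(3-\sqrt5)/2]$.

The work closest to ours is that of Zaman and Pippenger \cite{zp} on identical probabilities; see also \cite{aldridge}. In that case, optimal nested testing corresponds to optimal coding of a geometric variable \cite{gv}. As $p\to0$, the gap per defective oscillates between about $0.025$ and $0.033$, periodically in $\log p$. Since identical items are interchangeable, no question of order arises.

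We use three ideas from elsewhere. Fractional parts of logarithms of probabilities are known to govern the redundancy of prefix codes \cite{szp}. Optimal transport plans on a circle are known to be shifted quantile couplings \cite{dss}. Alphabetic codes can be built by packing dyadic intervals, as in \cite{yeung}. We prove the forms of these facts that we need.

\subsection{Our Contributions}
We show that, as $\max_i p_i\to0$ and $\mu\to\infty$, the best nested algorithm uses
\begin{align}
H(\bm{X})+(R(\nu)+o(1))\mu
\end{align}
tests on average (Theorem~\ref{thm:main}). Here $\nu$ is the distribution of the binary significand of $1/p_i$ when item $i$ has weight $p_i/\mu$, and $R$ is given in \eqref{eq:R}. The result is uniform over all probability vectors, however many orders of magnitude they span. When $\nu$ is a point mass, we recover the constant of \cite{zp}. When $\nu$ is uniform, $R(\nu)=0$. Thus, non-identical probabilities can remove a loss that nested algorithms cannot avoid with identical ones.

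We then show that this gain depends on reordering the items during testing. For Max-to-Min Greedy Saturation with the best possible trees, we find the exact coefficient when $\mu/\log n\to\infty$ (Theorem~\ref{thm:mm}). Each item then costs as much as it would among copies of itself. We also prove that every fixed order has a coefficient of at least $0.0251$, even if the order is chosen with knowledge of the probabilities (Theorem~\ref{thm:fixed}). For the exponential distribution used in the experiments of \cite{du}, both restrictions cost more than $0.0287$ tests per defective in the limit, whereas the nested optimum is about $0.00023$.

The lower bounds in Theorems~\ref{thm:main} and~\ref{thm:fixed} extend beyond nested algorithms to those that find one defective at a time, in the sense of Definition~\ref{def:round}. We do not claim them for unrestricted adaptive algorithms.

\section{System Model}
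The population $\mathcal{P}$ has $n$ items with independent statuses $X_i\in\{0,1\}$, where $\mathbb{P}(X_i=1)=p_i\in(0,\frac12)$. The \emph{mass} of a set is the sum of its probabilities. We write
\begin{align}
\mu=\sum_i p_i,\qquad \mu_2=\sum_i p_i^2,\qquad \epsilon=\frac{\mu_2}{\mu}\le\max_i p_i.
\end{align}
The number of tests is $T$, $\log$ is to base $2$, and all constants in $O(\cdot)$ are absolute. It is enough to consider deterministic algorithms, since randomized ones are mixtures of them.

\begin{definition}\label{def:round}
A \emph{round} is a finite binary decision tree on the unclassified items in which the event of reaching each leaf has one of two forms: all items of some set $\mathcal{N}$ are defectless, or all items of $\mathcal{N}$ are defectless and one specified item is defective. The items named by the leaf become classified. A \emph{one-at-a-time algorithm} performs adaptively chosen rounds until all items are classified.
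\end{definition}

After a round, the unclassified items again have their prior distribution. This is the recursion on which \cite{du} is based.

In a \emph{nested} round, we choose a set $\mathcal{S}$ and a binary tree whose leaves are its items, and we perform a root test on $\mathcal{S}$. If it is positive, we descend the tree by testing the left child of the current node. We move left on a positive result and right on a negative one. A \emph{nested algorithm} uses only nested rounds.

\begin{lemma}\label{lem:list}
Every round has an ordered list of items such that its outcomes are ``$i$ is the first defective in the list,'' for each $i$ in the list, and ``the list has no defective.''
\end{lemma}

\begin{Proof}
The leaf events partition the set of status vectors. The event that contains the all-ones vector has $\mathcal{N}=\emptyset$. If it is the whole space, the list is empty. Otherwise, it is $\{X_i=1\}$ for some $i$, and every other leaf has $i\in\mathcal{N}$. Put $i$ first, delete it from the other leaves, and use induction.
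\end{Proof}

We discard rounds with empty lists. Within a round, we number the list as $1,\ldots,m$ and put
\begin{align}
Q_i=\prod_{j<i}(1-p_j),\qquad \pi_i=p_iQ_i=Q_i-Q_{i+1}.
\end{align}
Outcome $i$ has probability $\pi_i$. Outcome $0$, with no defective, has probability $\pi_0=Q_{m+1}$. If outcome $i$ takes $l_i$ tests, the \emph{excess} of the round is
\begin{align}
\Delta=\sum_{i=0}^m\pi_i\log(2^{l_i}\pi_i)\ge0.
\end{align}
The probabilities of the observed outcomes multiply to the probability of $\bm{X}$, and each defective is found exactly once. Hence, for any function $\phi$,
\begin{align}
\E\sum_{\text{rounds}}\Delta&=\E[T]-H(\bm{X}),\label{eq:sumD}\\
\E\sum_{\text{rounds}}\sum_{i\ge1}\pi_i\phi(p_i)&=\sum_{i\in\mathcal{P}}p_i\phi(p_i).\label{eq:once}
\end{align}

A one-at-a-time algorithm has a \emph{fixed order} if there is an ordering of $\mathcal{P}$ in which every list is an initial segment of the unclassified items. Following \cite{du}, a set is \emph{saturated} if $\pi_0\le\frac12$. A \emph{Max-to-Min algorithm} is a nested algorithm that forms each $\mathcal{S}$ by adding unclassified items in decreasing order of probability, until $\mathcal{S}$ is saturated or no item remains. Its trees are arbitrary, so both algorithms of \cite{du} are of this type.

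We use three facts from \cite[Lemma~1, Corollary~1, Theorem~1]{du}. A set formed in this way has mass at most $1$. A Shannon tree on it has $l_i<\log(1/p_i)+2$, and therefore $\Delta\le2$. With these trees,
\begin{align}
\E[T]<H(\bm{X})+3\mu+1.\label{eq:du}
\end{align}

\section{Algorithms and Analysis}
\subsection{The Digit Law of a Population}
A round can have zero excess only if every $p_iQ_i$ is a power of two. An algorithm has no control over the probabilities of the defectives that it must find. It also has little control over the value of $Q_i$ at the first defective, which is nearly uniform. What it can choose is how these two quantities are paired. The following definitions describe the best pairing.

For $x>0$, the \emph{significand} $\sg{x}$ is the number in $[1,2)$ of the form $2^kx$, $k\in\mathbb{Z}$. We call a function on $(0,\infty)$ \emph{periodic} if it depends only on the significand of its argument.

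\begin{definition}
The \emph{digit law} of $\mathcal{P}$ is the distribution $\nu$ on $[1,2)$ that places weight $p_i/\mu$ at $\sg{1/p_i}$ for each $i$.
\end{definition}

Let $\nu$ be any distribution on $[1,2)$. Put $A(t)=\inf\{a:\nu([1,a])>t\}$ for $0\le t<1$, and extend $A$ to a nondecreasing function on $\mathbb{R}$ by $A(t+1)=2A(t)$. There is a unique $\alpha$ such that
\begin{align}
\int_1^2\frac{A(\alpha+s)}{s}\,ds=1,\label{eq:alpha}
\end{align}
because the left side is continuous, strictly increasing, and doubles when $\alpha$ increases by $1$. We define
\begin{align}
R(\nu)=\int_1^2\log\frac{s}{A(\alpha+s)}\,ds.\label{eq:R}
\end{align}

The \emph{profile} of $\nu$ is the function $M(s)=A(\alpha+s)$ on $[1,2)$, extended to $(0,\infty)$ by $M(2s)=2M(s)$. It is nondecreasing, and $\sg{M(s)}$ has law $\nu$ when $s$ is uniform on $[1,2)$. The ratio $r(s)=M(s)/s$ is periodic, and
\begin{align}
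\int_1^2r(s)\,ds=1,\qquad -\int_1^2\log r(s)\,ds=R(\nu).\label{eq:r}
\end{align}
Since $M(s)\le M(s')\le2M(s)$ for $s\le s'\le2s$, any two values of $r$ are within a factor of $2$. Thus, $\frac12\le r\le2$. Together with Jensen's inequality, this gives $0\le R(\nu)\le1$. The total variation of $\log r$ on $[1,2]$ is at most $2$.

We write $G(p)$ for the value of $R$ at the point mass at $\sg{1/p}$. In that case, $M$ equals some $c$ on $[1,\tau)$ and $2c$ on $[\tau,2)$, where $1\le\tau<2$ and $\sg{c}=\sg{1/p}$. Equation \eqref{eq:alpha} reads $c\ln(4/\tau)=1$, and \eqref{eq:R} equals $\tau-\log(ec)$. Hence,
\begin{align}
G(p)=4^{1-1/x}-\log\frac{ex}{\ln4},\qquad x=\sg{(\ln2)/p},\label{eq:G}
\end{align}
which is the known gap for identical probabilities \cite{zp}.

\subsection{Digit-Ordered Nested Algorithm}
Assume that all $p_i\le\eta$, where $\eta$ is below a small absolute constant. Put $J=\lceil\eta^{-1/2}\rceil$ and $s_j=2-j/J$ for $0\le j\le J$. Note that $\eta=O(J^{-2})$.

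Lay the items along $[0,1)$ in increasing order of $\sg{1/p_i}$, giving item $i$ a half-open interval of length $p_i/\mu$. Shift these intervals by $-\alpha$ and reduce them modulo $1$ into $[1,2)$. \emph{Class} $j$ consists of the items whose intervals now lie inside $[s_j,s_{j-1})$. At most two other intervals meet this range, so each class has mass at least $\mu/J-2\eta$. On the interval of an item $i$ in a class, $M$ has a constant value $M_i$ with $\sg{M_i}=\sg{1/p_i}$. Therefore,
\begin{align}
q_i=p_iM_i/2
\end{align}
is a power of two. The algorithm is as follows:
\begin{enumerate}
\item Start with an empty list. For $j=1,\ldots,J$, append unclassified items of class $j$ until the probability that the list has no defective is at most $s_j/2$. Call these items block $j$, and sort them by decreasing $q_i$. If a class runs out before its threshold is reached, go to step~3.
\item Perform a nested round on the list, using the tree of Lemma~\ref{lem:tree}. Return to step~1, unless $\lceil2\mu\rceil$ rounds have been performed.
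\item Classify the remaining items by the algorithm in \eqref{eq:du}.
\end{enumerate}

\subsection{Example Run}\label{ssec:ex}
The effect of the order is easiest to see when each block is a single item. Let $m\ge2$ be a power of two, and list items with probabilities
\begin{align}
\frac1{2m},\ \frac1{2m-1},\ \ldots,\ \frac1{m+1}.
\end{align}
The product $Q_i$ telescopes to $k/(2m)$ at the item with probability $1/k$. Hence, $\pi_0=\frac12$ and every other outcome has probability $1/(2m)$. With a complete binary tree, each test is positive with conditional probability exactly $\frac12$, and $\Delta=0$.

Suppose that the third item turns out to be the first defective. To repeat the same round, we must place three new items \emph{in front of} the items that were put back. An algorithm with a fixed order cannot do this.

\subsection{Building the Tree}
\begin{lemma}\label{lem:tree}
Consider a saturated list with all $p_i\le\eta$. Let $q_1,\ldots,q_m$ be powers of two that form at most $J$ nonincreasing runs, with $\frac14\le q_i/\pi_i\le4$ and $\sum_iq_i\le\frac12+\delta$, where $\delta\ge0$. If $\gamma=\delta+4J\eta\le\frac14$, then some nested round with this list has
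\begin{align}
\Delta\le\sum_{i\ge1}\pi_i\log\frac{\pi_i}{q_i}+12\gamma.
\end{align}
\end{lemma}

\begin{Proof}
Halve $q_m,q_{m-1},\ldots$ in turn, stopping as soon as the sum is at most $\frac12-4J\eta$. Halving all of them would suffice, since $\gamma\le\frac14$. Call the new values $q_i'$. The runs are still nonincreasing. As $q_i\le4\eta$, the halved items originally had $\sum q_i\le2\gamma+4\eta\le3\gamma$, so they have $\sum\pi_i\le12\gamma$.

Starting at $0$, give each item $i$ the first dyadic interval of length $q_i'$ to the right of the previous one. There are no gaps within a run, and the gap before a run is less than $4\eta$. Thus, all the intervals fit in $[0,\frac12)$. In the tree of dyadic subintervals of $[0,\frac12)$, item $i$ has depth $\log(1/q_i')-1$. Delete unused branches and contract nodes with one child. Including the root test, we get $l_i\le\log(1/q_i')$. Finally, outcome $0$ contributes $\pi_0\log(2\pi_0)\le0$ to $\Delta$.
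\end{Proof}

\begin{corollary}\label{cor:round}
Each round in step~2 is well defined and has $\Delta\le\frac12R(\nu)+O(1/J)$.
\end{corollary}

\begin{Proof}
Let $\sigma_j$ be the probability that the first $j$ blocks have no defective. By the stopping rule,
\begin{align}
(1-\eta)s_j/2<\sigma_j\le s_j/2.\label{eq:sigma}
\end{align}
So the list is saturated, and the $\pi_i$ in block $j$ sum to $\sigma_{j-1}-\sigma_j=1/(2J)+O(\eta)$.

Let $i$ be in block $j$ and let $s\in[s_j,s_{j-1})$. We have $q_i/\pi_i=M_i/(2Q_i)$ and $2Q_i=s(1+O(1/J))$. Taking $s$ in the interval of item $i$ shows that $\frac14\le q_i/\pi_i\le4$. For every $s\in[s_j,s_{j-1})$,
\begin{align}
|\log(q_i/\pi_i)-\log r(s)|\le d_j+O(1/J),
\end{align}
where $d_j=\log(M(s_{j-1})/M(s_j))$ and $\sum_jd_j=1$.

Let $F(x)$ be either $x$ or $-\log x$. Both are Lipschitz in $\log x$ on $[\frac14,4]$. Hence, the sum of $\pi_iF(q_i/\pi_i)$ over block $j$ differs from $\frac12\int_{s_j}^{s_{j-1}}F(r(s))\,ds$ by $O(d_j/J+J^{-2})$. Summing over $j$,
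\begin{align}
\sum_{i\ge1}\pi_iF\Big(\frac{q_i}{\pi_i}\Big)=\frac12\int_1^2F(r(s))\,ds+O(1/J).\label{eq:riem}
\end{align}
By \eqref{eq:r}, the first choice of $F$ gives $\sum_iq_i=\frac12+O(1/J)$. So Lemma~\ref{lem:tree} applies with $\gamma=O(1/J)$, and the second choice of $F$ gives the claim.
\end{Proof}

\section{Bounds}
\subsection{Items Left for the Last Step}
The classes are consumed at random, and we need them to run out at nearly the same time.

\begin{lemma}\label{lem:left}
The expected mass of the items that reach step~3 is $O(\mu/J+\sqrt\mu+1)$.
\end{lemma}

\begin{Proof}
Let $N\le\lceil2\mu\rceil$ be the number of rounds in step~2. Each finds a defective with probability at least $\frac12$. The expected remaining mass equals the expected number of defectives not yet found, so it is at most $\mu-\E[N]/2$.

We may generate the outcomes from independent uniform variables $U_1,U_2,\ldots$ on $(0,1)$. Round $t$ has outcome $i$ if $Q_{i+1}<U_t\le Q_i$, and outcome $0$ if $U_t\le\pi_0$. Define
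\begin{align}
D_t=\sup_{0\le x\le1}\big(|\{u\le t:U_u\le x\}|-tx\big)\ge0.
\end{align}
Round $t$ classifies items of class $j$ only if $U_t\le s_{j-1}/2$. By \eqref{eq:sigma} and $p\le-\ln(1-p)$, a block of class $j$, complete or not, has mass at most
\begin{align}
\ln\frac{s_{j-1}}{(1-\eta)s_j}\le b_j:=\frac1{Js_j}+2\eta.
\end{align}
Therefore, if class $j$ runs out after $N$ rounds, then
\begin{align}
\mu/J-2\eta\le b_j\,(Ns_{j-1}/2+D_N+1).
\end{align}
Since $Jb_js_{j-1}=1+O(1/J)$, it follows that
\begin{align}
\mu-N/2\le O(\mu/J+D_N+1).
\end{align}
This inequality also holds if $N=\lceil2\mu\rceil$.

The process $D_t$ is a supremum of martingales, hence a submartingale, and $N$ is a bounded stopping time. Thus, $\E[D_N]\le\E[D_{\lceil2\mu\rceil}]$. The inequality $\mathbb{P}(D_t>z)=O(e^{-2z^2/t})$ of \cite{dkw} gives $\E[D_t]=O(\sqrt t)$, which completes the proof.
\end{Proof}

\subsection{Lower Bound for a Single Round}
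For $\lambda\in[1,2]$, let
\begin{align}
h_\lambda(x)=\lambda(x-1)-\log x.
\end{align}
This is affine in $\lambda$, and $h_2(x)=h_1(2x)$. Hence, $h_\lambda\ge\min h_1>-0.09$. For every round, Kraft's inequality $\sum_i2^{-l_i}\le1$ gives
\begin{align}
\Delta\ge\sum_{i=0}^m\pi_ih_\lambda(2^{-l_i}/\pi_i).\label{eq:kraft}
\end{align}
The next lemma separates each term into a part due to $p_i$ and a part due to $Q_i$. It solves the dual of a transport problem of the type studied in \cite{dss}.

Call a function $u$ \emph{admissible} if it is periodic and $|u(x)-u(y)|\le0.6\,|\ln(x/y)|$ for all $x,y>0$. Any two values of such a function differ by at most $0.3\ln2<0.21$. Also, since $-0.6\ln(1-p)\le p$ for $p\le\frac12$, every list satisfies
\begin{align}
\sum_{i\ge1}\pi_iu(Q_i)\ge\int_{\pi_0}^1u(s)\,ds-\sum_{i\ge1}\pi_ip_i.\label{eq:adm}
\end{align}

\begin{lemma}\label{lem:dual}
For every distribution $\nu$ on $[1,2)$, there are $\lambda\in[1,2]$ and admissible functions $v,w$ such that
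\begin{gather}
h_\lambda(a/s)\ge w(a)+v(s)\quad\text{for all }a,s>0,\label{eq:dual}\\
\int_1^2v(s)\,ds=0,\qquad\int w\,d\nu=R(\nu).\label{eq:tight}
\end{gather}
Moreover, $|v|\le0.21$, $|w|\le0.3$ and $1\le\lambda r\le2$.
\end{lemma}

\begin{Proof}
Define $\lambda$ by $1/\lambda=\int_1^2r(t)\,dt/t$. By \eqref{eq:r}, $\lambda\in[1,2]$. By periodicity, $1/\lambda=\int_s^{2s}M(t)t^{-2}dt$ for every $s$. This integral lies between $r(s)/2$ and $r(s)$, so $1\le\lambda r\le2$. Let
\begin{align}
v(s)&=v_0+\int_1^s\big(\log e-\lambda r(t)\big)\frac{dt}{t},\\
w(a)&=\inf_{x>0}\big(h_\lambda(x)-v(a/x)\big),
\end{align}
where $v_0$ is chosen so that $\int_1^2v=0$. The choice of $\lambda$ makes $v$ periodic. As $|\log e-\lambda r|<0.6$, $v$ is admissible, and so is $w$. The function $v$ has a zero, so $|v|\le0.21$. Since $-0.09<\inf h_\lambda\le0$, we get $|w|\le0.3$. Inequality \eqref{eq:dual} holds by the definition of $w$.

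For fixed $a$, the function $s\mapsto h_\lambda(a/s)-v(s)$ is locally Lipschitz, with derivative $\lambda(M(s)-a)/s^2$ almost everywhere. If $a=M(s_0)$, it is minimized at $s_0$, because $M$ is nondecreasing. Thus,
\begin{align}
w(M(s_0))=h_\lambda(r(s_0))-v(s_0).
\end{align}
Integrating over $s_0\in[1,2)$ and using \eqref{eq:r} gives \eqref{eq:tight}.
\end{Proof}

If $\nu'$ is another distribution, with profile $M'$, we may put $a=M'(s)$ in \eqref{eq:dual} and integrate over $[1,2)$. This gives
\begin{align}
R(\nu')\ge\int w\,d\nu'=R(\nu)+\int w\,d(\nu'-\nu).\label{eq:weak}
\end{align}
Applied to two point masses, \eqref{eq:weak} shows that $G$ is admissible.

\begin{corollary}\label{cor:lower}
With $\lambda,v,w$ as in Lemma~\ref{lem:dual}, for any $\nu$, every round satisfies
\begin{align}
\Delta\ge{}&\sum_{i\ge1}\pi_i\big(w(1/p_i)-p_i\big)\nonumber\\
&+\pi_0h_\lambda(2^{-l_0}/\pi_0)+\int_{\pi_0}^1v(s)\,ds.\label{eq:roundlb}
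\end{align}
\end{corollary}

\begin{Proof}
In each term $i\ge1$ of \eqref{eq:kraft}, apply \eqref{eq:dual} with $a=2^{-l_i}/p_i$ and $s=Q_i$. Since $l_i$ is an integer, $w(a)=w(1/p_i)$. Then apply \eqref{eq:adm} to $v$.
\end{Proof}

\subsection{The Optimal Total Number of Tests}
We can now replace the coefficient $3$ in \eqref{eq:du} by the one that is optimal for small probabilities and large $\mu$.

\begin{theorem}\label{thm:main}
Let $\mathcal{P}$ have digit law $\nu$. Every one-at-a-time algorithm, and in particular every nested algorithm, satisfies
\begin{align}
\E[T]\ge H(\bm{X})+R(\nu)\mu-\epsilon\mu-1.
\end{align}
There is a nested algorithm with
\begin{align}
\E[T]\le H(\bm{X})+R(\nu)\mu+O(\epsilon^{1/3}\mu+\sqrt\mu+1).
\end{align}
\end{theorem}

\begin{Proof}
For the lower bound, merge every round that ends without a defective with the round that follows it. The merged trees are again rounds. Outcome $0$ now ends the algorithm, so $\E\sum_{\text{rounds}}\pi_0\le1$. A periodic function has the same integral over $(0,1)$ as over $(1,2)$, so $\int_0^1v=0$. Hence, the second line of \eqref{eq:roundlb} is at least $-0.09\pi_0-0.21\pi_0$. Summing \eqref{eq:roundlb} by \eqref{eq:sumD} and \eqref{eq:once},
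\begin{align}
\E[T]-H(\bm{X})\ge\sum_ip_iw(1/p_i)-\mu_2-0.3.
\end{align}
The sum equals $\mu R(\nu)$ by \eqref{eq:tight}, and $\mu_2=\epsilon\mu$.

For the upper bound, we may assume that $\epsilon$ is below a small constant, since otherwise \eqref{eq:du} suffices. Put $\eta=\epsilon^{2/3}$. The items with $p_i>\eta$ have mass at most $\mu_2/\eta=\epsilon^{1/3}\mu$. By \eqref{eq:du}, we can classify them with a total expected excess of $O(\epsilon^{1/3}\mu+1)$.

Run the digit-ordered algorithm on the other items, which have mass $\mu'$ and digit law $\nu'$. By Corollary~\ref{cor:round}, Lemma~\ref{lem:left} and \eqref{eq:du}, its total expected excess is at most
\begin{align}
R(\nu')\mu'+O(\sqrt\eta\,\mu+\sqrt\mu+1).
\end{align}
The total variation distance between $\nu$ and $\nu'$ is at most $\epsilon^{1/3}$. Exchanging their roles in \eqref{eq:weak} gives $R(\nu')\le R(\nu)+O(\epsilon^{1/3})$. The bound now follows from \eqref{eq:sumD}.
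\end{Proof}

\subsection{Max-to-Min Greedy Saturation}
Max-to-Min sets tend to consist of nearly identical items. As a result, no choice of trees can recover the gain from mixing different significands.

\begin{theorem}\label{thm:mm}
The minimum of $\E[T]$ over all Max-to-Min algorithms is
\begin{align}
H(\bm{X})+\sum_{i\in\mathcal{P}}p_iG(p_i)+O(\epsilon\mu+\log(2n)).
\end{align}
\end{theorem}

\begin{Proof}
For a round, let $p^+$ and $p^-$ be the largest and smallest probabilities in $\mathcal{S}$, and let $\rho=\ln(p^+/p^-)$. Call the round \emph{regular} if $\mathcal{S}$ is saturated and $p^-\ge1/n$.

At the first irregular round, the unclassified mass is at most $2$. A saturated round finds a defective with probability at least $\frac12$, and an unsaturated round either finds one or ends the algorithm. So there are $O(1)$ irregular rounds on average. They have $\Delta\ge0$, and $\Delta\le2$ with Shannon trees.

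We claim that a regular round has
\begin{align}
\Delta\ge\sum_{i\ge1}\pi_iG(p_i)-O(\rho+p^+)\label{eq:mmlow}
\end{align}
for every tree, and $\Delta\le\sum_{i\ge1}\pi_iG(p_i)+O(\rho+p^+)$ for some tree. If $\rho+p^+$ exceeds a small constant, both claims follow from $\Delta\ge0$ and the Shannon tree. Otherwise, take $M,r,\lambda,v,w$ for the point mass at $\sg{1/p^+}$. Both $w(1/p_i)$ and $G(p_i)$ are within $O(\rho)$ of $w(1/p^+)=G(p^+)$. Also, $l_0=1$ and $\pi_0=\frac12-O(p^+)$. As $h_\lambda(1)=0$ and $\int_{1/2}^1v=0$, the second line of \eqref{eq:roundlb} is $O(p^+)$. This proves \eqref{eq:mmlow}.

For the other claim, list $\mathcal{S}$ in any order and put $q_i=p^+M(Q_i)$. These are nonincreasing powers of two, and $q_i/\pi_i=r(Q_i)(1+O(\rho))$. Since $\log r$ has total variation at most $4$ on $[\frac14,1]$, the Riemann sum estimate \eqref{eq:riem} holds with error $O(\rho+p^+)$. Lemma~\ref{lem:tree} with $J=1$ gives $\Delta\le\frac12G(p^+)+O(\rho+p^+)$, as required.

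It remains to sum the errors over regular rounds. Fix $x\in[1/n,1]$. If $p^-<x\le p^+$, then $\mathcal{S}$ contains every unclassified item with $p_i\ge x$. The root test clears all of them with probability $\pi_0>\frac14$. So at most $4$ rounds on average satisfy $p^-<x\le p^+$. Integrating against $dx/x$ gives $\E\sum\rho\le4\ln n$. Next,
\begin{align}
p^+\le p^-+\rho\le2\sum_{i\ge1}\pi_ip_i+\rho,
\end{align}
so $\E\sum p^+\le2\mu_2+4\ln n$ by \eqref{eq:once}. The theorem follows from \eqref{eq:sumD} and \eqref{eq:once}.
\end{Proof}

\subsection{Fixed Orders}
One might hope to do better with a carefully interleaved fixed order. The obstacle is that, looking backward from a defective, the value of $Q_i$ is nearly uniform whatever the order is. Define
\begin{align}
\psi(y)&=y\ln\frac{4e}{y}-\log y+\log\log e-2\log e,\\
g(p)&=\psi\big(\sg{(\log e)/p}\big).
\end{align}

\begin{theorem}\label{thm:fixed}
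Every one-at-a-time algorithm with a fixed order satisfies
\begin{align}
\E[T]&\ge H(\bm{X})+\sum_{i\in\mathcal{P}}p_ig(p_i)-\epsilon\mu-1\\
&\ge H(\bm{X})+(0.0251-\epsilon)\mu-1.
\end{align}
\end{theorem}

\begin{Proof}
Let $h=h_{\log e}$, which is nonnegative, and let $f(x)=\min_{k\in\mathbb{Z}}h(2^kx)$. Since $h(2x)-h(x)=x\log e-1$, the minimum is attained at $2^kx\in[\ln2,2\ln2)$. On this interval, $|xh'(x)|<0.6$. Hence, $f$ is admissible and $0\le f<1$.

Merge rounds as in the proof of Theorem~\ref{thm:main}, and number the population in the fixed order. Let $Z_i$ be the product of $1-p_j$ over the items strictly between $i$ and the last defective before $i$. If there is no such defective, take the product over all $j<i$. If $X_i=1$, the outcome that finds $i$ has probability $p_iZ_i$ in its round. Since $Z_i$ is independent of $X_i$, \eqref{eq:sumD} and \eqref{eq:kraft} give
\begin{align}
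\E[T]-H(\bm{X})\ge\sum_ip_i\,\E\Big[f\Big(\frac1{p_iZ_i}\Big)\Big].
\end{align}

Now apply \eqref{eq:adm} to the reversed list $i-1,\ldots,1$ and the function $u(s)=f(1/(p_is))$. When this list has a defective, $Z_i$ is the value of $Q$ at the first one. Therefore,
\begin{align}
\E\Big[f\Big(\frac1{p_iZ_i}\Big)\Big]\ge\int_0^1f\Big(\frac1{p_is}\Big)ds-\E[e_i],\label{eq:back}
\end{align}
where $e_i=p_j$ if $j$ is the last defective before $i$, and $e_i=1$ if there is none. Each defective is the predecessor of at most one other defective, so
\begin{align}
\sum_ip_i\E[e_i]=\E\sum_iX_ie_i\le1+\E\sum_jX_jp_j=1+\mu_2.
\end{align}

To evaluate the integral, put $y=\sg{(\log e)/p_i}$ and $z(s)=\sg{y/s}$. The integrand is $h(z(s)\ln2)$. On $(1,2)$, we have $z=y/s$ for $s\le y$ and $z=2y/s$ for $s>y$. Thus, $\int_1^2z=y\ln(4/y)$ and $\int_1^2\log z=\log y+\log e-y$. It follows that
\begin{align}
\int_1^2h\big(\sg{y/s}\ln2\big)\,ds=\psi(y).\label{eq:psi}
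\end{align}
By periodicity, the integral in \eqref{eq:back} is $g(p_i)$.

Finally, $y\psi'(y)=y\ln(4/y)-\log e$ is strictly concave, with zeros at $1.1900\ldots$ and $1.7722\ldots$. There, $\psi$ equals $0.0251005\ldots$ and $0.03273\ldots$, respectively, while $\psi(1)=\psi(2)=0.0296\ldots$. So $0.0251<\psi<0.0328$ on $[1,2]$.
\end{Proof}

\section{Numerical Results}
In this section, we evaluate the coefficients. All numbers come from the formulas above, and none from simulation.

\begin{corollary}
For all $p$, we have $0.0251<g(p)\le G(p)<0.0328$. For all $\nu$, we have $0\le R(\nu)<0.0328$, and $R(\nu)=0$ if and only if $\nu$ is uniform on $[1,2)$.
\end{corollary}

\begin{Proof}
Take the point mass at $\sg{1/p}$. By \eqref{eq:r}, $G(p)=\int_1^2h(r)\ge\int_1^2f(r)=g(p)$. By Lemma~\ref{lem:dual}, $\lambda r(s)=\sg{y/s}$ almost everywhere, where $y=\sg{\lambda/p}$. So \eqref{eq:psi} and \eqref{eq:r} give $\psi(y)=G(p)+h(\lambda\ln2)\ge G(p)$.

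For general $\nu$, \eqref{eq:weak} gives $w(a)\le G(1/a)$, and hence $R(\nu)\le\max\psi$. By Jensen's inequality, $R(\nu)=0$ exactly when $M(s)=s$ almost everywhere, which forces $\nu$ to be uniform. Conversely, the uniform law has $\alpha=-1$ and $M(s)=s$.
\end{Proof}

Our first example completes the one in Section~\ref{ssec:ex}. Take $kL$ items with probability $1/k$ for each $k=m+1,\ldots,2m$, so that $\mu=mL$. Repeat the round with zero excess at most $2\mu$ times, stopping if a type runs out, and then use \eqref{eq:du}. In the notation of Lemma~\ref{lem:left}, type $k$ runs out only if $kL\le Nk/(2m)+D_N$. Hence, $\mu-N/2\le D_N$, and this nested algorithm has
\begin{align}
\E[T]\le H(\bm{X})+O(\sqrt\mu).
\end{align}
On the same population, every fixed order needs at least $H(\bm{X})+(0.0251-1/m)\mu-1$ tests on average.

Our second example is Benford's law $\nu_B$, with density $1/(a\ln2)$ on $[1,2)$. Here $A(t)=2^t$, so $M(s)=2^s/I$ on $[1,2)$, where $I=\int_1^22^ss^{-1}ds=1.9224213\ldots$. Direct integration gives
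\begin{align}
R(\nu_B)&=\log(\sqrt2\,I/e)=0.0002295\ldots,\label{eq:B1}\\
\int g(1/a)\,d\nu_B(a)&=\log\log e-\tfrac12=0.028766\ldots.\label{eq:B2}
\end{align}
This law closely describes the distribution used in the second experiment of \cite{du}.

\begin{corollary}
Draw $p_1,\ldots,p_n$ independently from the exponential distribution with mean $\theta$, truncated to $(0,\frac12)$. Let $n\to\infty$ with $\theta\to0$ and $n\theta/\log n\to\infty$. With probability tending to $1$ over this draw, the best nested algorithm has
\begin{align}
0.00021\mu<\E[T]-H(\bm{X})<0.00024\mu,
\end{align}
while every Max-to-Min algorithm, and every one-at-a-time algorithm with a fixed order, has $\E[T]-H(\bm{X})>0.0287\mu$.
\end{corollary}

\begin{Proof}
By Chebyshev's inequality, $\mu/(n\theta)\to1$ and $\epsilon/\theta\to2$ in probability. So the error terms in Theorems~\ref{thm:main}--\ref{thm:fixed} are $o(\mu)$. Let $\nu_\theta$ be the law of $\sg{1/(\theta W)}$, where $W$ has density $xe^{-x}$. In the same way, $\int u\,d(\nu-\nu_\theta)\to0$ in probability for each bounded measurable $u$. The admissible functions bounded by $1$ form a compact family in the uniform norm, so the convergence is uniform over them. By \eqref{eq:weak}, $R(\nu)-R(\nu_\theta)\to0$ in probability.

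The $k$th Fourier coefficient of the law of $\log(1/(\theta W))$ modulo $1$ has modulus
\begin{align}
|\Gamma(2+\mathrm{i}t)|=\sqrt{\frac{(1+t^2)\pi t}{\sinh\pi t}},\qquad t=\frac{2\pi k}{\ln2}.
\end{align}
These moduli sum to less than $9.1\cdot10^{-5}$ over $k\ne0$. Thus, the total variation distance between $\nu_\theta$ and $\nu_B$ is less than $4.6\cdot10^{-5}$. The values of $w$, and those of $g$, lie in an interval of length $0.21$. By \eqref{eq:weak}, replacing $\nu_B$ by $\nu_\theta$ therefore changes \eqref{eq:B1} by less than $10^{-5}$, and the same holds for \eqref{eq:B2}. The claims follow from the three theorems and $G\ge g$.
\end{Proof}

That experiment has $\mu$ at most about $12.5$, where $0.0287\mu$ is less than half a test. This is consistent with the gap of less than one test reported in \cite{du}. In the regime of the corollary, the gap of their algorithms is linear in $\mu$, and ordering each pool by significands removes more than $99\%$ of it.

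\end{document}
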